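# Sparse Roadmap Planners Have a Sharp Threshold for Probable Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roadmap planners such as PRM\* return short paths with high probability after finitely many samples, but existing bounds determine neither the attainable error nor the probability of missing it. This work determines both, for uniform samples and a common connection radius in Euclidean dimension $d\ge2$. Suppose the mean degree $k$ is large, and that the clearance and the start-goal distance exceed the radius by a fixed power of $k+\ln n$. Then a path within a factor $1+(c_d+o(1))k^{-2/(d-1)}$ of the optimum with that clearance is found, except with probability $(2+o(1))e^{-k}$. This probability cannot be improved. The constant $c_d$ is defined by a variational problem and tends to $1/2$ as $d\to\infty$. For PRM\* in a bounded Lipschitz free space, the error is also exact: with any smaller constant, the probability of success is at most $\exp(-n^{1/d-o(1)})$. A closed-form bound, valid whenever the radius is at most twice the clearance, provides a stopping criterion.

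## 1 Background

PRM\* connects $n$ random samples within a radius $r_n=\gamma(\ln n/n)^{1/d}$, and its solutions converge to the optimum (Karaman and Frazzoli, 2011). Its mean degree is $a\ln n$, for a constant $a$ determined by $\gamma$. Dobson, Moustakides and Bekris (2014) bounded the probability that the relative error exceeds $\delta$ at a finite iteration. They tile the optimal path with hyperballs, approximate two moments of the resulting length by Taylor expansion, and apply Chebyshev's inequality. With their hyperballs of radius $r_n/4$, the argument needs $\delta>\frac{d-1}{4(d+2)}$, and the bound decays no faster than $r_n^2$.

Later analyses cover every fixed $\delta$. Janson et al. (2015) prove polynomial bounds on the failure probability without obstacles, for instance $n^{-1/d+o(1)}$ at a suitable radius, and Starek et al. (2015) allow obstacles. Solovey and Kleinbort (2018) show that constant degree gives an unspecified constant stretch. Covering arguments give finite-sample guarantees in terms of the ratio of dispersion to radius (Arias-Castro and Le Gouic, 2017; Tsao et al., 2019). For PRM\*, that ratio does not tend to zero.

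The closest work in probability concerns geometric graphs without obstacles. Bungert et al. (2022) prove concentration and convergence of path lengths at logarithmic degree, and note that a convergence rate is not available. Díaz et al. (2014) and Dubin et al. (2026) study the number of edges in a path instead of its length.

Relative to these results, this work contributes the following:

- **A sharp finite-sample guarantee** (Thm. 1), for large degree and for clearance and query distance sufficiently large relative to the radius. It covers constant as well as logarithmic degree.
- **The exact behavior of PRM\*** in bounded Lipschitz free spaces, for every $\gamma>0$ (Cor. 1). The relative error is asymptotic to $c_d(a\ln n)^{-2/(d-1)}$. If $\delta$ exceeds this by any fixed factor greater than one, the failure probability is $(2+o(1))n^{-a}$. This is asymptotically the probability that the start or the goal has no neighbor.
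- **A bound with explicit constants** (Thm. 2), under the hypothesis of Dobson et al. that the clearance is at least half the radius. It uses no approximations.

Several techniques are borrowed. Shear invariance of a quadratic action over Poisson points is used by Bakhtin et al. (2014). Basdevant et al. (2021) obtain the first-order behavior of a lattice time constant from an oriented limit. The block counting in Section 3.3 is in the style of Kesten (1986), and Lemma 5 is a high-density version of a uniqueness property from Penrose and Pisztora (1996). Ellipsoids that bound detours appear in Gammell et al. (2014).

## 2 Problem Setup

Let $d\ge2$ and $m=d-1$, and let $V_j$ be the volume of the unit ball in $\mathbb R^j$. The free space $\mathcal C_{\rm free}\subset\mathbb R^d$ is open and has finite volume. A query consists of distinct points $q_{start},q_{goal}\in\mathcal C_{\rm free}$.

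**Defn. 1 (Reference lengths).** Consider paths from $q_{start}$ to $q_{goal}$. The infimum of their lengths is denoted by

- $I^*$, over paths in $\mathcal C_{\rm free}$;
- $I^*_\epsilon$, over paths with clearance $\epsilon$, meaning that the open $\epsilon$-ball about each point of the path is free;
- $I^*_{-\epsilon}$, over paths that stay within distance $\epsilon$ of $\mathcal C_{\rm free}$.

Thus $I^*_{-\epsilon}\le I^*\le I^*_\epsilon$. By compactness, $I^*_\epsilon$ is attained when finite.

The planner operates as follows:

- It draws $n$ independent uniform samples from $\mathcal C_{\rm free}$ and adds the two query points.
- It joins two vertices if they are within distance $r$ and the segment between them is free.
- It returns the length $I_n$ of a shortest roadmap path answering the query, or $\infty$ if none exists.

The *mean degree* is
$$k=\frac{nV_dr^d}{|\mathcal C_{\rm free}|}.$$
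PRM\* is the case $r=r_n$, for which $k=a\ln n$ with $a=V_d\gamma^d/|\mathcal C_{\rm free}|$. A *probabilistic near-optimality* (PNO) guarantee is a bound on $\mathbb P(I_n>(1+\delta)I^*_\epsilon)$.

Let $\mathcal P_k$ be a Poisson process of intensity $k/V_d$ on $\mathbb R^d$. A $\mathcal P_k$-path is a sequence of its points with steps of length at most 1. Write $\mathbb P_n$ for probability with $n$ samples, and $\mathbb P^\nu$ for probability with a Poisson number $N_\nu$ of samples, of mean $\nu$. If an event $E$ is preserved by deleting samples, then
$$\mathbb P_n(E)\le \mathbb P^\nu(E)/\mathbb P(N_\nu\le n).\tag{1}$$
If $E$ is preserved by adding samples, the same holds with $\mathbb P(N_\nu\ge n)$. For $\nu=n$, both denominators are at least $1/2$.

Besides textbook tools, three published facts are used.

**(F1)** (Penrose, 1991.) Add the origin to $\mathcal P_k$ and join points within distance 1. The component of the origin is finite with probability $(1+o(1))e^{-k}$ as $k\to\infty$.

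**(F2)** (Phragmén–Brouwer property; Wilder, 1949.) If a closed subset of a closed cube separates two points of the cube, then one of its connected components does.

**(F3)** (Finner, 1992.) Let $f_i\ge0$ be functions of finitely many independent random elements, each element affecting at most $q$ of the functions. Then $\mathbb E\prod_i f_i\le\prod_i(\mathbb Ef_i^q)^{1/q}$.

The constants $C,C_1,C_2,\dots$ depend only on $d$, and $C$ may change between occurrences.

## 3 Derivation

The threshold constant is first defined in a directed model. It is then transferred to $\mathcal P_k$, as a lower bound and as an upper bound, and finally to the roadmap.

### 3.1 Deriving the constant $c_d$

Let $\Pi$ be a Poisson process of intensity $1/V_d$ on $\mathbb R\times\mathbb R^m$, and call the first coordinate *time*. A *chain* is a finite sequence of points whose steps $(t,x)$ satisfy $0<t\le1$. Its *action* is the sum of $|x|^2/(2t)$ over its steps. By Cauchy–Schwarz, merging consecutive steps does not increase this sum. In particular, a chain of duration $\tau$ and action $E$ has lateral displacement at most $\sqrt{2\tau E}$.

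Let $v$ be at least one time unit later than $u$. Define $W(u,v)$ as the least action of a chain from $u$ to $v$ whose interior points are in $\Pi$ and whose first and last steps last at most $1/2$. Concatenating two such chains and deleting their common endpoint gives another, so $W$ is subadditive.

Write $W_\tau=W(0,(\tau,0))$. The shear $(t,x)\mapsto(t,x+ty/\tau)$ preserves the law of $\Pi$. Expanding the squares in the action gives
$$W\big(u,u+(\tau,y)\big)\overset{d}{=}W_\tau+\frac{|y|^2}{2\tau}.\tag{2}$$

For $\tau\in[1,2]$, divide $[0,\tau]$ into nine equal intervals. In the second, fourth, sixth and eighth, select the point of $\Pi$ nearest the time axis. This gives an admissible chain whose steps last at least $1/9$. Each selected point is farther than $y$ from the axis with probability at most $e^{-y^m/C}$. Hence every moment of $W_\tau$ is bounded uniformly over $\tau\in[1,2]$.

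For any $\tau\ge1$, subadditivity bounds $W_\tau$ by a sum of $\lfloor\tau\rfloor$ independent variables of this kind. The Marcinkiewicz–Zygmund inequality controls the upper tail of that sum. Kingman's subadditive theorem also applies, since time shifts of $\Pi$ are ergodic. Together they give the following.

**Lemma 1 (The threshold constant).** *Along integers $T$, almost surely,*
$$\frac{W_T}{T}\longrightarrow c_d:=\inf_{T\in\mathbb N}\frac{\mathbb EW_T}{T}<\infty .$$
*Moreover, for some $C_1$, $\mathbb P(W_\tau>C_1\tau)$ decays faster than every power of $\tau$.*

### 3.2 Bounding chains with free endpoints

A roadmap path need not pass through prescribed points, so the limit must be extended to free endpoints. Let $Q_T=[-T/2,T/2)^m$.

**Lemma 2 (Free endpoints).** *Fix $\eta>0$. The probability that a chain in $\Pi$ starts in $[0,1]\times Q_T$, ends at a time in $[T,T+1]$, and has action at most $(c_d-\eta)T$ tends to zero along integers $T$.*

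**Proof.** Such a chain, from $u$ to $v$, has lateral displacement $O(T)$. Thus $u$ and $v$ lie in deterministic boxes of volume $O(T^m)$.

Put $C_2=2C_1+m$ and $h=\lceil\eta T/(5C_2)\rceil$. Let $\hat x$ be a nearest point of $h\mathbb Z^m$ to $x$. For $u=(t,x)$ in the first box, put $u^-=(-h,\hat x)$. For $v=(t,x)$ in the second, put $v^+=(T+1+h,\hat x)$.

By (2) and Lemma 1, $\mathbb P(W(u^-,u)>C_2h)$ decays faster than every power of $T$, uniformly in $u$. The same holds for $W(v,v^+)$. By the Mecke formula, with probability tending to one, no point of $\Pi$ in either box violates its bound. On this event, a chain as in the statement gives, for large $T$,
$$W(u^-,v^+)\le(c_d-\eta)T+2C_2h\le(c_d-\eta/2)T.$$
The number of possible pairs $(u^-,v^+)$ stays bounded as $T\to\infty$. For each pair, (2) bounds the probability of this inequality by $\mathbb P(W_{T+1+2h}\le(c_d-\eta/2)T)$, which tends to zero. $\square$

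The constant can now be estimated. Given $c>0$, let $\beta=m/(2c)$ and give a step $(t,x)$ the weight $\exp(\beta ct-\beta|x|^2/(2t))$. The weight of a chain is the product over its steps. By the Mecke formula, chains from the origin through $j$ points of $\Pi$ have expected total weight $Z^j$, where
$$Z=\frac1{V_d}\int_0^1\Big(\frac{2\pi t}{\beta}\Big)^{m/2}e^{\beta ct}\,dt\le\frac{2}{(d+1)V_d}\Big(\frac{4\pi ec}{m}\Big)^{m/2}.$$
If $W_T\le cT$, deleting the last step of a minimizer leaves such a chain with $j\ge T$ and weight at least $e^{-\beta c/2}$. Therefore $\mathbb P(W_T\le cT)\le e^{\beta c/2}\sum_{j\ge T}Z^j$. It follows that $c_d\ge c$ whenever $Z<1$.

For an upper bound, start at the origin. Repeatedly step to the point of $\Pi$ that minimizes the slope $\xi=|x|/t$ among steps with $1/2<t\le1$. Each search examines a fresh time interval, so the steps are independent and identically distributed. The slope is independent of $t$, and
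$$\mathbb P(\xi>y)=\exp\Big(-\frac{(1-2^{-d})V_m}{dV_d}\,y^m\Big).$$
A step has action $t\xi^2/2$, so the action per unit time converges to $\mathbb E\xi^2/2$. By Lemma 2, this is at least $c_d$. The two estimates and Stirling's formula yield the next lemma.

**Lemma 3 (Size of $c_d$).**
$$\frac{m}{4\pi e}\Big(\frac{(d+1)V_d}{2}\Big)^{2/m}\le c_d\le\frac{\Gamma(1+2/m)}2\Big(\frac{dV_d}{(1-2^{-d})V_m}\Big)^{2/m}.$$
*In particular, $c_d>0$ and $c_d=\frac12+O(\frac{\ln d}{d})$.*

For example, $0.49\le c_3\le 16/7$.

### 3.3 Deriving a lower bound on path length

This section shows that paths in $\mathcal P_k$, which may move backward, are very unlikely to beat the directed constant. Fix $0<\eta<c_d$, and put $\eta'=\eta/3$ and $s=k^{-1/m}\le1$.

The map $(t,x)\mapsto(t,sx)$ sends $\Pi$ to $\mathcal P_k$. In the coordinates of $\Pi$, a step is allowed if $t^2+s^2|x|^2\le1$. Define its *excess* as
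$$\frac{\sqrt{t^2+s^2|x|^2}-t}{s^2}\ge0.$$
A path with displacement $(\tau,y)$ and total excess $E$ has Euclidean length $\tau+s^2E\ge\sqrt{\tau^2+s^2|y|^2}$. Consequently
$$\tau\ge-s^2E/2,\qquad |y|\le|\tau|+E.\tag{3}$$

Fix an integer $T\ge3$. Call $(j,z)\in\mathbb Z\times\mathbb Z^m$ *fast* if some allowed path in $\Pi$

- starts in $[jT,jT+1]\times(Tz+Q_T)$,
- ends at its first vertex of time at least $(j+1)T$, and
- has excess at most $(c_d-\eta')T$.

Let $\varphi(T,s)$ be the probability of this event. Suppose $s^2c_dT\le2$. By (3), applied to initial pieces, such a path stays in a bounded region that does not depend on $s$, with times in $[jT-1,(j+1)T+1]$. Hence the events for distinct $j$ of the same parity are independent, whatever the values of $z$.

Almost surely, that region contains finitely many points of $\Pi$, with distinct times. If $(j,z)$ is fast along a sequence $s\to0$, then one path without repeated vertices is a witness along a subsequence. This path has no backward step, since such a step has excess at least $2|t|/s^2$. It is therefore a chain, and its excess converges to its action. The reverse Fatou lemma and Lemma 2 give
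$$\lim_{T\to\infty}\limsup_{s\to0}\varphi(T,s)=0.\tag{4}$$

Now consider an allowed path from $0$ to $(D,0)$, with interior vertices in $\Pi$ and excess at most $(c_d-\eta)D$. Remove any loops and put $J=\lfloor D/T\rfloor-2$. For large $D$, the excess is at most $(c_d-2\eta')JT$.

For $0\le j\le J+1$, let $u_j$ be the first vertex of time at least $jT$, and let $Tz_j+Q_T$ contain its lateral coordinate. Let $E_j$ be the excess between $u_j$ and $u_{j+1}$. By (3), $|z_{j+1}-z_j|_\infty\le3+E_j/T$, so
$$\sum_{j=0}^{J-1}|z_{j+1}-z_j|_\infty\le(3+c_d)J.$$
Since $z_0=0$, the number of possible sequences $(z_1,\dots,z_J)$ is at most
$$\Big(e^{3+c_d}\sum_{z\in\mathbb Z^m}e^{-|z|_\infty}\Big)^J=C^J.$$

For $1\le j\le J$, if $(j,z_j)$ is not fast then $E_j>(c_d-\eta')T$. Hence at least $\eta'J/c_d$ of these pairs are fast, and at least half of those have $j$ of the same parity. A union bound over sequences and sets of indices shows that the path exists with probability at most
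$$\big(2C\,\varphi(T,s)^{\eta'/(2c_d)}\big)^J.$$
By (4), $T$ can be chosen so that this is at most $e^{-J}$ for all small $s$. This proves the following.

**Lemma 4 (Short paths are unlikely).** *For $0<\eta<c_d$ there is $K=K(d,\eta)$ with this property. If $k\ge K$ and $D=|u-v|\ge K$, then with probability at least $1-e^{-D/K}$, every path from $u$ to $v$ with steps of length at most 1 and interior vertices in $\mathcal P_k$ is longer than $(1+(c_d-\eta)k^{-2/m})D$.*

### 3.4 Deriving the probability of a junction

The upper bound is assembled from paths along straight segments, which must be joined. Given $R\ge1$, call $y\in\mathcal P_k$ *anchored at $p$* if $|y-p|\le R$ and some $\mathcal P_k$-path from $y$ leaves $p+[-2R,2R]^d$.

**Lemma 5 (Junctions).** *Let $k$ exceed a constant depending only on $d$, and let $R\ge1$. With probability at least $1-e^{-R}$, any two points anchored at $p$ are joined by a $\mathcal P_k$-path of length at most $CR^d$ in $Q=p+[-3R,3R]^d$.*

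**Proof.** Tile $Q$ by at most $CR^d$ equal cubic cells, with side between $1/(4\sqrt d)$ and $1/(3\sqrt d)$. A path in $Q$ with the fewest edges between given endpoints has at most two vertices per cell. It therefore suffices to prove connectivity within $Q$.

Suppose two anchored points lie in different components of the graph on $\mathcal P_k\cap Q$, and let $S$ be the first component. Stop their paths at the first vertex outside $p+[-2R,2R]^d$. This gives polygonal curves $\Gamma_1,\Gamma_2\subset Q$ of $\ell_\infty$-diameter greater than $R$.

Almost surely no edge has length exactly 1. The distance to $S$ is then less than $1/2$ on $\Gamma_1$ and greater than $1/2$ on $\Gamma_2$. By (F2), some component $F$ of $\{x\in Q:\operatorname{dist}(x,S)=1/2\}$ separates the curves. Its $\ell_\infty$-diameter exceeds $R$. Otherwise $F$ would lie in a cube of side $R$, whose complement in $Q$ is connected and meets both curves.

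Every cell meeting $F$ is empty. Indeed, a Poisson point in such a cell would be within $5/6$ of $S$, so it would belong to $S$, while being within $1/3$ of $F$. Thus there is a self-avoiding sequence of $\lceil R\rceil$ empty cells, each touching the next. This has probability at most $CR^d(3^de^{-k/C})^{\lceil R\rceil}$, which is at most $e^{-R}$ for large $k$. $\square$

### 3.5 Deriving an upper bound on path length

Call a segment of length $D$ *$\delta$-crossed* if some $\mathcal P_k$-path of length at most $(1+\delta)D$ stays within $D^{1/(4d)}$ of the segment, and starts and ends within that distance of its respective endpoints. Fix $\eta>0$ and put $\delta_1=(c_d+\eta/2)k^{-2/m}$. The objective is to cross long segments with probability at least $1/2$. Independent parallel attempts then make failure very rare.

**Segments with $k^6\le D\le k^{18}$.** Choose $\theta\in(0,1/2)$ and then an integer $T$ such that
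$$(1-\theta)^{-2-2/m}(c_d+\theta)\le c_d+\eta/2,\qquad \mathbb EW_T<(c_d+\theta)T.$$
Define $\sigma$ by $(1-\theta)\sigma^mk=1$, and put $g=\sigma^2/(1-\theta)$. The map $(t,x)\mapsto((1-\theta)t,\sigma x)$ sends $\Pi$ to $\mathcal P_k$. It sends a step of duration $t$ and action $E$ to one of length at most $(1-\theta)t+gE$.

Take the segment from $0$ to $(D,0)$, and let $J=\lfloor D/((1-\theta)T)\rfloor$. The variables $B_j=W((jT,0),((j+1)T,0))$, $0\le j<J$, are independent copies of $W_T$. With probability tending to one as $k\to\infty$, uniformly in $D$,
$$\sum_jB_j\le(c_d+\theta)JT,\qquad \max_jB_j\le\frac{\theta}{2Tg}.$$
The first bound is the law of large numbers. The second follows from a union bound, because $W_T$ has all moments, $J\le2k^{18}$ and $g=O(k^{-2/m})$.

Concatenate the minimizing chains, delete the points $(jT,0)$, and apply the map. Each remaining step has action at most $2\max_j B_j$, so its image has length at most $1-\theta+\theta/T\le1$. Each image vertex is within $\sigma\sqrt{2T\max_j B_j}\le1$ of the segment, and the two ends are within $T+2$ of its endpoints. The total length is at most
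$$(1-\theta)JT+g(c_d+\theta)JT\le(1+\delta_1)D.$$
For large $k$, the segment is therefore $\delta_1$-crossed with probability at least $1/2$.

**Following a polygon.** Let $\ell$ be large, and suppose every segment with length in $[\ell,2\ell]$ is $\delta$-crossed with probability at least $1/2$. Let $p_0,\dots,p_N$ be a polygon of total length $L$ whose links have lengths in this range. Put
$$w=(2\ell)^{1/(4d)},\qquad R=4w^2.$$
Translate each link in a perpendicular direction by $3wj$, for $0\le j<\lceil w\rceil$. The translates of one link have disjoint $w$-neighborhoods, so they all fail to be crossed with probability at most $2^{-w}$.

A crossing of any translate starts and ends within $R$ of the endpoints of the link. Its ends are anchored there, because $\ell-R>2\sqrt dR$. Apply Lemma 5 at every $p_i$. Since $N\le L/\ell$, the junctions add length at most $(N+1)CR^d\le C_3\ell^{-1/2}L$. By a union bound, the following holds with probability at least $1-3N2^{-w}$:

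> $(\ast)$ There are points anchored at $p_0$ and at $p_N$. Every point anchored at $p_0$ is joined to every point anchored at $p_N$ by a $\mathcal P_k$-path of length at most $(1+\delta+C_3\ell^{-1/2})L$ that stays within $3\sqrt dR$ of the polygon.

**Longer segments.** For $D\ge k^6$, define
$$\delta(D)=\delta_1+2C_3\big(k^{-3}-D^{-1/2}\big).$$
The claim is that a segment of length $D$ is $\delta(D)$-crossed with probability at least $1/2$. It holds for $D\le k^{18}$. For larger $D$, use induction on $\lceil D\rceil$.

Put $\ell=D^{1/3}>k^6$, divide the segment into $N=\lfloor D/\ell\rfloor$ equal links, and apply $(\ast)$ with $\delta=\delta(2\ell)$. For large $k$,
$$3N2^{-w}\le\tfrac12,\qquad 3\sqrt dR\le CD^{1/(6d)}\le D^{1/(4d)}.$$
Also $\delta(2\ell)+C_3\ell^{-1/2}\le\delta(D)$, since $(\sqrt2-1)\ell^{-1/2}\ge2\ell^{-3/2}$. This completes the induction. As $k^{-3}=o(k^{-2/m})$, the next lemma follows.

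**Lemma 6 (Crossings at all long scales).** *For $\eta>0$ and $k\ge K(d,\eta)$, every segment of length at least $k^6$ is $(c_d+\eta)k^{-2/m}$-crossed with probability at least $1/2$.*

### 3.6 Completing the PNO guarantee

Obstacles and a fixed sample size are now restored. Scale so that $r=1$, and assume
$$(k+\ln n)^{5d}\le\epsilon\le|q_{start}-q_{goal}|.$$
In this section, $o(1)$ refers to $k\to\infty$, uniformly over all such instances.

**Upper bound.** Let $\pi$ be a path with clearance $\epsilon$ and length $I^*_\epsilon$. The free space contains an $\epsilon$-ball, so $n/k\ge\epsilon^d\ge k^{20}$.

Take $\nu=n-n^{2/3}$. Chebyshev's inequality gives $\mathbb P(N_\nu\le n)=1-o(1)$, and $k'=k\nu/n$ equals $k-o(1)$. By (1), it suffices to analyze the samples $\mathcal P_{k'}\cap\mathcal C_{\rm free}$.

Put $\ell=\epsilon/3\ge k^6$ and $p_0=q_{start}$. While $|p_i-q_{goal}|>2\ell$, let $p_{i+1}$ be the last point of $\pi$ at distance $\ell$ from $p_i$. Then finish with $p_N=q_{goal}$. This polygon has length $L\le I^*_\epsilon$, and its links have lengths in $[\ell,2\ell]$.

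The points $p_0,\dots,p_{N-1}$ are pairwise at least $\ell$ apart. Their unit balls are thus disjoint and free, which gives $N\le n/k\le n$. Also $w=(2\ell)^{1/(4d)}\ge3(k+\ln n)$ for large $k$. By Lemma 6, statement $(\ast)$ holds for $\mathcal P_{k'}$ with $\delta=(c_d+\eta/2)(k')^{-2/m}$, except with probability
$$3N2^{-w}\le3e^{-2k}.$$

Ignore obstacles for a moment. By (F1), except with probability $(2+o(1))e^{-k}$, each query point begins an infinite self-avoiding path through $\mathcal P_{k'}$. The second vertex of that path is anchored at the query point. Then $(\ast)$ connects the query with length at most
$$2+(1+\delta+C_3\ell^{-1/2})L\le\big(1+(c_d+\eta)k^{-2/m}\big)I^*_\epsilon,$$
where the inequality uses $L\ge\ell\ge k^6$. Every point of this connection is within $\ell+3\sqrt dR+1<\epsilon$ of some $p_i$. It is therefore collision-free and belongs to the roadmap.

**Unavoidable failure.** Under the same clearance assumption, the unit balls about the query points are free and disjoint. If either contains no sample, the query fails. Since $k^2/n=o(1)$,
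$$\mathbb P(I_n=\infty)\ge2(1-k/n)^n-(1-2k/n)^n=(2-o(1))e^{-k}.$$

**Lower bound on length.** Put $\delta=(c_d-\eta)k^{-2/m}$, which is at most 1 for large $k$. A roadmap solution has length at least $\epsilon$ and edges of length at most 1. It can be cut at vertices into pieces with lengths in $[\epsilon/3,\epsilon]$.

The chords of these pieces lie within $\epsilon$ of $\mathcal C_{\rm free}$, so their lengths sum to at least $I^*_{-\epsilon}$. If $I_n<(1+\delta)I^*_{-\epsilon}$, some piece is shorter than $1+\delta$ times its chord. That chord has length at least $\epsilon/6$.

There are at most $(n+2)^2$ choices of its two end vertices. Condition on their positions. The existence of the piece is preserved by adding samples and ignoring obstacles. By the increasing form of (1) and Lemma 4, with constant $K'$, the total probability is at most $2(n+2)^2e^{-\epsilon/(6K')}$. This is at most $e^{-\epsilon/(12K')}$ for large $k$.

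Undoing the scaling gives the main result.

**Thm. 1 (Sharp Probabilistic Near-Optimality).** *For $d\ge2$ and $0<\eta<c_d$ there is $K=K(d,\eta)$ such that the following holds in every free space. Suppose*
$$k\ge K,\qquad r\,(k+\ln n)^{5d}\le\epsilon\le|q_{start}-q_{goal}|.$$

*(a) If a path with clearance $\epsilon$ exists, then*
$$(2-\eta)e^{-k}\le\mathbb P(I_n=\infty)\le\mathbb P\Big(I_n>\big(1+(c_d+\eta)k^{-\frac2{d-1}}\big)I^*_\epsilon\Big)\le(2+\eta)e^{-k}.$$

*(b) In all cases,*
$$\mathbb P\Big(I_n<\big(1+(c_d-\eta)k^{-\frac2{d-1}}\big)I^*_{-\epsilon}\Big)\le e^{-\epsilon/(Kr)}.$$

### 3.7 Deriving the threshold of PRM\*

The two parts of Thm. 1 use different reference lengths. These nearly coincide when $\mathcal C_{\rm free}$ is a *bounded Lipschitz domain*. This means that it is bounded and connected, and that near each boundary point it is, in suitable coordinates, the region above a Lipschitz graph.

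Let $f$ be the signed distance to the boundary, positive inside. The region above a Lipschitz graph is preserved by translations in a cone about the vertical direction $e$. Hence $e\cdot\nabla f$ has a positive lower bound almost everywhere near the boundary point. A partition of unity gives a smooth, compactly supported vector field $X$, vanishing at the query points, with $X\cdot\nabla f\ge\kappa>0$ almost everywhere on some strip $\{|f|<2b\}$.

By continuity of $X$, for small $t>0$ and $|f(x)|<b$,
$$f(x+tX(x))\ge f(x)+\kappa t/2.$$
For small $\epsilon$, the map $x\mapsto x+(4\epsilon/\kappa)X(x)$ therefore sends $\{f\ge-\epsilon\}$ into $\{f\ge\epsilon\}$. For points with $f\ge b$ this holds because they move only $O(\epsilon)$. The map fixes the query and is $(1+O(\epsilon))$-Lipschitz, so
$$I^*_{-\epsilon}\le I^*\le I^*_\epsilon\le(1+O(\epsilon))I^*_{-\epsilon}.\tag{5}$$

**Cor. 1 (Exact behavior of PRM\*).** *Fix a bounded Lipschitz domain, a query and any $\gamma>0$. Put $\delta_n^*=c_d(a\ln n)^{-2/(d-1)}$, and let $\delta_n>0$.*

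1. *If $\liminf\delta_n/\delta^*_n>1$, then $\mathbb P(|I_n-I^*|>\delta_nI^*)=(2+o(1))\,n^{-a}$.*
2. *If $\limsup\delta_n/\delta^*_n<1$, then $\mathbb P(|I_n-I^*|\le\delta_nI^*)\le\exp(-n^{1/d-o(1)})$.*
3. *If each roadmap uses the first $n$ terms of one sequence of samples, then $(I_n-I^*)/(\delta_n^*I^*)\to1$ almost surely.*

*The same statements hold with $I^*$ replaced by $I^*_{r_n/2}$, the reference length of Dobson et al.*

**Proof.** Take $\epsilon=(\ln n)^{-3}$. The hypotheses of Thm. 1 hold for large $n$, and $\epsilon=o(\delta_n^*)$. By (5), all the reference lengths agree up to a factor $1+o(\delta_n^*)$. Since $I_n\ge I^*$ and $\eta$ is arbitrary, parts 1 and 2 follow. Part 2 and the Borel–Cantelli lemma give the lower limit in part 3.

For the upper limit, fix an integer $h>1/a$ and put $n_j=j^h$. For large $j$ and $n_j\le n\le n_{j+1}$, the roadmap contains the one built from $n_j$ samples with radius $r_{n_{j+1}}$. The latter has mean degree $(1+o(1))a\ln n$. By Thm. 1(a), its failure probability is $j^{-ah+o(1)}$, which is summable. $\square$

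## 4 Applying the Guarantees

### 4.1 Choosing the degree

Fix a query in a bounded Lipschitz domain. Thm. 1 and (5) also apply when $k$ is a large constant and $n\to\infty$. They show that the degree necessary and sufficient for a small relative error $\delta$ is
$$k=(1+o(1))\,(c_d/\delta)^{(d-1)/2}\qquad(\delta\to0).$$
PRM\* reaches this degree only when $\ln n$ is about $a^{-1}(c_d/\delta)^{(d-1)/2}$. With $\gamma$ fixed, its sample requirement is therefore exponential in $\delta^{-(d-1)/2}$. The next bound shows that a polynomial number suffices if the radius is held fixed.

### 4.2 Deriving a closed-form stopping criterion

The constant $K$ in Thm. 1 is not explicit. This section derives a bound that can be evaluated directly, assuming only a path $\pi$ of length $L=I^*_\epsilon$ with clearance $\epsilon\ge r/2$. Put
$$\Delta=\frac r2,\qquad M=\frac{L}{\Delta},\qquad A=\frac{k}{4^d},\qquad\delta_0=\tfrac12\,\Gamma\big(1+\tfrac2m\big)A^{-2/m}.$$
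By (1), the number of samples may be taken to be Poisson with mean $n$, at the cost of a factor 2.

Let $p_0=q_{start}$. While $|p_i-q_{goal}|\ge\Delta$, let $p_{i+1}$ be the last point of $\pi$ at distance $\Delta$ from $p_i$. The resulting points $p_0,\dots,p_N$ are pairwise at least $\Delta$ apart, and $N\Delta+|p_N-q_{goal}|\le L$.

For $0\le y\le1$, let $H_i(y)$ be the ellipsoid centered at the midpoint of $p_{i-1}p_i$, with semi-axis $\Delta/2$ along this link and $\sqrt y\,\Delta/2$ across it. It contains $Ay^{m/2}$ samples on average. It lies inside the spheroid with foci $p_{i-1},p_i$ and the same transverse axes, so each of its points $x$ satisfies
$$|x-p_{i-1}|+|x-p_i|\le\Delta\sqrt{1+y}\le\Delta(1+y/2).$$

Let $Y_i$ be the least $y$ for which $H_i(y)$ contains a sample, with $Y_i=1$ if there is none. Then
$$\mathbb EY_i\le\int_0^\infty e^{-Ay^{m/2}}dy=2\delta_0.$$
Except with probability $Me^{-A}$, every ball $H_i(1)$ contains a sample. In that case, list the start, the minimizing samples and the goal in order. Consecutive entries lie in a common free ball of radius $\Delta$ about some $p_i$, so they are equal or adjacent in the roadmap. The triangle inequality through the points $p_i$ gives
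$$I_n\le L+\frac\Delta2\sum_iY_i .$$

The variables $Y_i$ may be dependent, but the overlap is limited. If $x$ is interior to $H_i(1)$, then $|x-p_{i-1}|^2+|x-p_i|^2<\Delta^2$, so one of these two waypoints is closer than $\Delta/\sqrt2$ to $x$. The vectors from $x$ to waypoints that close have pairwise negative inner products, so there are at most $d+1$ of them. Hence $x$ is interior to at most $q=2(d+1)$ of the balls.

Apply (F3) to the restrictions of the Poisson process to the regions cut out by these balls. For $\theta>0$, using $0\le Y_i\le1$ and $N\le M$,
$$\mathbb E\exp\Big(\frac\theta q\sum_iY_i\Big)\le\prod_i\big(\mathbb Ee^{\theta Y_i}\big)^{1/q}\le\exp\Big(\frac{2\delta_0M(e^\theta-1)}q\Big).$$
When all the balls are occupied, an error above $\delta$ requires $\sum_iY_i>2\delta M$. Markov's inequality with $\theta=\ln(\delta/\delta_0)$ gives the following.

**Thm. 2 (Closed-form PNO bound).** *If $r\le2\epsilon$ and a path with clearance $\epsilon$ exists, then for every $n$ and every $\delta>\delta_0$,*
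$$\mathbb P\big(I_n>(1+\delta)I^*_\epsilon\big)\le2Me^{-A}+2\exp\Big(-\frac{M}{d+1}\Big(\delta\ln\frac\delta{\delta_0}-\delta+\delta_0\Big)\Big).$$

The error floor $\delta_0$ tends to zero as the degree grows. The second term is exponentially small in $M$, whereas the corresponding term of Dobson et al. has order $M^{-2}$.

For a stopping rule, fix a failure tolerance $\zeta\in(0,1)$. Choose $r\le2\epsilon$ so that $\delta M\ge(d+1)\ln(4/\zeta)$, which can be checked using $M\ge2|q_{start}-q_{goal}|/r$. Since $\delta_0\le A^{-2/m}$, each term of Thm. 2 is at most $\zeta/2$ once
$$n\ge\frac{4^d|\mathcal C_{\rm free}|}{V_dr^d}\max\Big\{\ln\frac{4M}\zeta,\ \Big(\frac{e^2}{\delta}\Big)^{(d-1)/2}\Big\}.$$
Any upper estimate of $M$ can be used in this last expression.

## 5 Discussion

This work identifies the leading term of both the error and the failure probability of sparse uniform roadmaps. The two have different causes. The error accumulates from small lateral deviations along the whole path. Once that error is allowed for, failure is almost always due to an isolated query point.

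The upper bounds on failure probability carry over to any roadmap containing the one analyzed here, including incremental versions that keep older, longer edges. They also carry over to its $t$-spanners, with lengths multiplied by $t$. The lower bounds are proved only for the common-radius roadmap, with no path smoothing.

Several questions remain. No closed form for $c_d$ is obtained, and Lemma 3 leaves a substantial gap in low dimensions. An explicit value of $K$ would turn Thm. 1 into a stopping rule. It would also be useful to find the corresponding thresholds for nearest-neighbor connections and for RRT\*.
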